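# A Calculus Proof of Convergence for Continuous-Time Learning in $n$-Player Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a Markov game can learn by averaging their past advantages and playing the soft-max of that average. Zhu, Zhao, Zhao and Li (2021) showed that this process converges in hypomonotone games, and that its limit is a Nash distribution when payoffs are concave. Their argument, like the shorter ones available for related dynamics, takes a rest point from a topological fixed-point theorem and builds a Lyapunov function around it. In this paper, we replace both steps by one double integral. We compare the trajectory with itself at two times and integrate the monotonicity inequality over both, which produces the rest point and the convergence together. The same inequality, applied along a segment, shows that the limit is an equilibrium. The proof uses only calculus and compactness, and it removes the assumptions of isolated fixed points and concave payoffs.

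## Introduction

Markov games (MGs) describe several players who act simultaneously in an environment whose state responds to their actions (Shapley 1953). In a normal-form game (NFG), a player's payoff is linear in its own mixed strategy. In an MG, a policy also determines which states are visited, so the payoff is a rational function of the policy and need not be concave.

A natural target for learning is the Nash distribution, the equilibrium of the game with entropy-regularized payoffs (Leslie and Collins 2005). Zhu et al. (2021) introduced the *continuous-time learning dynamics* (CTLD) to reach this target in $n$-player MGs. Their main result, Theorem 2, concerns a $\mu$-hypomonotone game with finitely many isolated fixed points and entropic parameter $\epsilon>2\mu$. It states that the players' scores converge. Under global or local concavity of the payoffs, the policies converge to a global or local Nash distribution, respectively.

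Three arguments enter that result. Brouwer's theorem supplies a fixed point. Lyapunov theory, applied to a Fenchel coupling, gives convergence. A further theorem and its corollary identify the limit as an equilibrium. We obtain all three conclusions from a single inequality, with the following gains.

- **Existence and convergence are proved together.** No fixed-point theorem, Lyapunov function or invariance principle is used.
- **The global and local cases merge.** The inequality that gives convergence also rules out every profitable deviation.
- **Fewer hypotheses are needed.** We assume only $\mu$-hypomonotonicity and $\epsilon>\mu$.

## Related work

For NFGs, Gao and Pavel (2021a) proved convergence of the same score dynamics using Brouwer's theorem, cocoercivity of the soft-max and a Bregman storage function. Gao and Pavel (2021b) treated concave games using Kakutani's theorem and LaSalle's principle. The inequality in our Lemma 2 and the threshold $\epsilon>\mu$ already occur in these works, in the Euclidean norm.

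The simplest earlier argument we know is that of Gao and Pavel (2022, Corollary 4.10). It takes the rest point given by Kakutani's theorem and shows that the Bregman divergence to it decays exponentially. Leonardos, Piliouras and Spendlove (2021) and Hussain, Belardinelli and Piliouras (2023) used the Kullback–Leibler divergence to an equilibrium in a similar way, for zero-sum polymatrix games and weighted monotone games. Each of these arguments needs the equilibrium before it can start. Existence for monotone problems also has an elementary proof (Crouzeix 2016), but that is a separate argument, after which convergence remains to be shown.

Our proof combines two older ideas. The first is the continuous-time regret identity for exponential weights (Sorin 2009; Kwon and Mertikopoulos 2017). Regret bounds are known to prove the minimax theorem (Freund and Schapire 1999) and the convergence of time averages in monotone problems (Mertikopoulos and Staudigl 2018). The second is the integration of a two-point inequality over a square, as in the classical proof of Chebyshev's integral inequality (Hardy, Littlewood and Pólya 1952). We have not seen the two combined to prove convergence of the trajectory itself without a rest point in hand.

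## Background and terminology

An MG has players $i\in\mathcal N=\{1,\dots,n\}$, a finite state set $\mathcal S$, finite action sets $\mathcal A^i$, rewards $\mathcal R^i(s,\boldsymbol a)$, transition probabilities $\mathcal P(s,\boldsymbol a,s')$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho_0$. A *policy* $\pi^i$ assigns a probability vector $\pi^i(s,\cdot)$ to each state. The profiles $\boldsymbol\pi=(\pi^i)_{i\in\mathcal N}$ form a compact convex set $\boldsymbol\Pi$.

Let $P_{\boldsymbol\pi}$ be the state transition matrix under $\boldsymbol\pi$, and let $r^i_{\boldsymbol\pi}$ be player $i$'s vector of expected one-step rewards. The *value*, *payoff* and *discounted visitation frequencies* are

$$
V^i_{\boldsymbol\pi}=(I-\gamma P_{\boldsymbol\pi})^{-1}r^i_{\boldsymbol\pi},\qquad
u^i(\boldsymbol\pi)=\rho_0^\top V^i_{\boldsymbol\pi},\qquad
\rho_{\boldsymbol\pi}^\top=\rho_0^\top(I-\gamma P_{\boldsymbol\pi})^{-1}.
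$$

Writing $\boldsymbol a=(a,\boldsymbol a^{-i})$, the *Q value* and the *weighted advantage* are

$$
Q^i_{\boldsymbol\pi}(s,a)=\mathbb E_{\boldsymbol a^{-i}\sim\boldsymbol\pi^{-i}(s)}\Big[\mathcal R^i(s,\boldsymbol a)+\gamma\sum_{s'}\mathcal P(s,\boldsymbol a,s')V^i_{\boldsymbol\pi}(s')\Big],
$$

$$
[w^i(\boldsymbol\pi)](s,a)=\rho_{\boldsymbol\pi}(s)\big(Q^i_{\boldsymbol\pi}(s,a)-V^i_{\boldsymbol\pi}(s)\big).
$$

Profiles and $\boldsymbol w=(w^i)_{i\in\mathcal N}$ are arrays indexed by $(i,s,a)$. A *row* is obtained by fixing $(i,s)$. We use

$$
\langle\boldsymbol x,\boldsymbol z\rangle=\sum_{i,s,a}x^i(s,a)z^i(s,a),\qquad
\|\boldsymbol x\|^2=\sum_{i,s}\Big(\sum_a|x^i(s,a)|\Big)^2 .
$$

Since $P_{\boldsymbol\pi}$ is stochastic, $I-\gamma P_{\boldsymbol\pi}$ is invertible. All the functions above are therefore rational in $\boldsymbol\pi$, with no pole on $\boldsymbol\Pi$. In particular, $\boldsymbol w$ is bounded and is $L$-Lipschitz on $\boldsymbol\Pi$ for some $L$.

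The only other fact we need about MGs is the policy gradient formula (Sutton et al. 2000), proved for completeness in Appendix A.

**Lemma 1 (Policy gradient).** *Let $\boldsymbol\pi$ and $\boldsymbol\pi+\boldsymbol d$ be profiles that differ only in player $i$'s policy, and put $\boldsymbol p_\theta=\boldsymbol\pi+\theta\boldsymbol d$ for $\theta\in[0,1]$. Then*

$$
\frac{d}{d\theta}u^i(\boldsymbol p_\theta)=\langle\boldsymbol w(\boldsymbol p_\theta),\boldsymbol d\rangle .
$$

## Convergence of the continuous-time learning scheme

### Continuous-time learning dynamics

Fix $\eta,\epsilon>0$. Each player holds a real *score* $y^i(s,a)$ and plays the soft-max policy

$$
[\sigma^i(y^i)](s,a)=\frac{\exp(y^i(s,a)/\epsilon)}{\sum_b\exp(y^i(s,b)/\epsilon)}.
$$

With $\boldsymbol f(\boldsymbol y)=\boldsymbol w(\boldsymbol\sigma(\boldsymbol y))-\boldsymbol y$, the scheme of Zhu et al. (2021) is

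$$
\dot{\boldsymbol y}_t=\eta\,\boldsymbol f(\boldsymbol y_t),\qquad \boldsymbol\pi_t=\boldsymbol\sigma(\boldsymbol y_t). \tag{CTLD}
$$

The map $\boldsymbol f$ is Lipschitz, so each $\boldsymbol y_0$ determines a solution for all $t\ge0$. This solution satisfies

$$
\boldsymbol y_t=e^{-\eta t}\boldsymbol y_0+\eta\int_0^te^{-\eta(t-\tau)}\boldsymbol w(\boldsymbol\pi_\tau)\,d\tau . \tag{1}
$$

The weights in (1) are positive and have total mass one, so $\boldsymbol y_t$ is bounded.

### Convergence to Nash distribution

The *regularized payoff* is $U^i(\boldsymbol\pi)=u^i(\boldsymbol\pi)-h^i(\pi^i)$, where

$$
h^i(\pi^i)=\epsilon\sum_{s,a}\pi^i(s,a)\log\pi^i(s,a),\qquad 0\log0=0.
$$

A profile $\bar{\boldsymbol\pi}$ is a *Nash distribution* if $U^i(\bar{\boldsymbol\pi})\ge U^i(\pi^i,\bar{\boldsymbol\pi}^{-i})$ for all $i$ and $\pi^i$. It is a *local* Nash distribution if this holds for $\pi^i$ near $\bar\pi^i$.

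**Definition 1 (Hypomonotonicity).** *For $\mu\ge0$, an MG is $\mu$-hypomonotone if all $\boldsymbol\pi,\boldsymbol\pi_\dagger\in\boldsymbol\Pi$ satisfy*

$$
\langle\boldsymbol w(\boldsymbol\pi)-\boldsymbol w(\boldsymbol\pi_\dagger),\boldsymbol\pi-\boldsymbol\pi_\dagger\rangle\le\mu\|\boldsymbol\pi-\boldsymbol\pi_\dagger\|^2 .
$$

Our norm dominates the Frobenius norm. A game that is $\mu$-hypomonotone in the Frobenius norm therefore satisfies Definition 1 with the same $\mu$.

The hypothesis is used through the following inequality, proved in Appendix B.

**Lemma 2.** *In a $\mu$-hypomonotone MG, all scores $\boldsymbol y,\boldsymbol y_\dagger$ satisfy*

$$
\langle\boldsymbol f(\boldsymbol y)-\boldsymbol f(\boldsymbol y_\dagger),\boldsymbol\sigma(\boldsymbol y)-\boldsymbol\sigma(\boldsymbol y_\dagger)\rangle\le-(\epsilon-\mu)\|\boldsymbol\sigma(\boldsymbol y)-\boldsymbol\sigma(\boldsymbol y_\dagger)\|^2 .
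$$

Lyapunov proofs take $\boldsymbol y_\dagger$ to be a rest point. We take both arguments on the trajectory, at times $t$ and $\tau$, and integrate over $[0,T]^2$. Because the soft-max is a gradient, the left side reduces to boundary terms of size $O(T)$, although the square has area $T^2$. The policies must then concentrate at a single profile. The full proof is in Appendix C.

**Theorem 1.** *Let the MG be $\mu$-hypomonotone and let $\epsilon>\mu$. Then:*

*1) The map $\boldsymbol w\circ\boldsymbol\sigma$ has exactly one fixed point $\bar{\boldsymbol y}$, and every solution $\boldsymbol y_t$ of (CTLD) converges to it.*

*2) The policies $\boldsymbol\pi_t$ converge to $\bar{\boldsymbol\pi}=\boldsymbol\sigma(\bar{\boldsymbol y})$, which is a Nash distribution.*

Since $\epsilon>2\mu$ implies $\epsilon>\mu$, and a Nash distribution is also a local one, all three parts of the original theorem follow.

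**Corollary 1 (Zhu et al. 2021, Theorem 2).** *Suppose the MG is $\mu$-hypomonotone, $\epsilon>2\mu$, and $\boldsymbol w\circ\boldsymbol\sigma$ has finitely many isolated fixed points. Then:*

*1) The scores tend to a fixed point $\bar{\boldsymbol y}$.*

*2) When each $u^i$ is concave in $\pi^i$, the policies tend to the Nash distribution $\boldsymbol\sigma(\bar{\boldsymbol y})$.*

*3) When this concavity holds only near $\boldsymbol\sigma(\bar{\boldsymbol y})$, they tend to the local Nash distribution $\boldsymbol\sigma(\bar{\boldsymbol y})$.*

The table compares the tools used by the three proofs.

| Step | Zhu et al. (2021) | Gao and Pavel (2022) | This paper |
|---|---|---|---|
| A rest point exists | Brouwer's theorem | Kakutani's theorem | No separate step |
| The dynamics converge | Fenchel coupling and Lyapunov theory | Differential inequality for a Bregman divergence | Lemma 2 integrated over a square |
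| The limit is an equilibrium | Global and local results, assuming concavity | First-order conditions, assuming concavity | Lemma 2 along a segment |

Once a rest point is granted, the Bregman calculation is about as long as ours, and it gives a rate, which Theorem 1 does not claim. The saving is that our calculation also does the work of the fixed-point theorem.

Entropy is not essential to the method. Appendix D extends Theorem 1 to every continuous strongly convex regularizer.

## Examples

### A payoff that is nowhere concave

A single player starts at $s_1$ and may continue or quit. Continuing at $s_1$ leads to $s_2$, and continuing at $s_2$ pays $1/\gamma$. All other rewards are zero. After quitting, or after acting at $s_2$, the player enters an absorbing state.

If $x_1,x_2$ are the probabilities of continuing, then $u=x_1x_2$, which is not concave on any open set. Parts 2 and 3 of Corollary 1 therefore do not apply. Writing $\Delta$ for the difference between two profiles, Lemma 1 gives

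$$
\langle\Delta\boldsymbol w,\Delta\boldsymbol\pi\rangle=2\Delta x_1\Delta x_2\le\tfrac14\|\Delta\boldsymbol\pi\|^2 .
$$

By Theorem 1, CTLD converges to a global maximizer of $U$ whenever $\epsilon>1/4$.

### The threshold for uniqueness

Take one state and two players with actions $\pm1$ and common reward $(1-\gamma)\mu a^1a^2$, where $\mu>0$. If $m^i$ is player $i$'s mean action, then $w^i(a)=\mu(a-m^i)m^{-i}$. Hence

$$
\langle\Delta\boldsymbol w,\Delta\boldsymbol\pi\rangle=2\mu\,\Delta m^1\Delta m^2\le\mu\|\Delta\boldsymbol\pi\|^2 .
$$

Fixed points correspond to solutions of $m^i=\tanh(\mu m^{-i}/\epsilon)$ for $i=1,2$. For every $\epsilon<\mu$ there are three solutions with $m^1=m^2$. The constant $\mu$ in the hypothesis $\epsilon>\mu$ of Theorem 1 thus cannot be lowered.

## Conclusion

The convergence theorem for CTLD follows from one monotonicity inequality. Integrated over pairs of times, it gives a rest point and convergence to it. Applied along a unilateral deviation, it gives the equilibrium property. The concavity and isolation assumptions are unnecessary.

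We have treated only continuous time. It would be useful to know whether a double sum gives an equally direct treatment of the noisy discrete-time scheme of Zhu et al. (2021), without stochastic approximation theory.

## Appendices

### A. Proof of Lemma 1

Differentiate the Bellman equation $V^i(s)=\sum_a p^i_\theta(s,a)Q^i(s,a)$ in $\theta$, with all quantities evaluated at $\boldsymbol p_\theta$. The opponents are fixed, so $Q^i$ depends on $\theta$ only through $V^i$. This gives

$$
(V^i)'=b+\gamma P_{\boldsymbol p_\theta}(V^i)',\qquad b(s)=\sum_a d^i(s,a)Q^i(s,a).
$$

Hence $(u^i)'=\rho_0^\top(I-\gamma P_{\boldsymbol p_\theta})^{-1}b=\rho_{\boldsymbol p_\theta}^\top b$. The rows of $\boldsymbol d$ sum to zero, so $Q^i(s,a)$ may be replaced by $Q^i(s,a)-V^i(s)$ in $b$. The result is $\langle\boldsymbol w(\boldsymbol p_\theta),\boldsymbol d\rangle$. ∎

### B. Proof of Lemma 2

Positive probability vectors $p,q$ satisfy

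$$
\sum_a(p_a-q_a)(\log p_a-\log q_a)\ \ge\ \sum_a\frac{(p_a-q_a)^2}{(p_a+q_a)/2}\ \ge\ \Big(\sum_a|p_a-q_a|\Big)^2 .
$$

The first inequality holds because the mean of the convex function $1/x$ over an interval is at least its midpoint value. The second is Cauchy–Schwarz.

Let $\boldsymbol\pi=\boldsymbol\sigma(\boldsymbol y)$ and $\boldsymbol\pi_\dagger=\boldsymbol\sigma(\boldsymbol y_\dagger)$. The arrays $\boldsymbol y-\epsilon\log\boldsymbol\pi$ and $\boldsymbol y_\dagger-\epsilon\log\boldsymbol\pi_\dagger$ are constant on each row, and the rows of $\boldsymbol\pi-\boldsymbol\pi_\dagger$ sum to zero. Therefore

$$
\langle\boldsymbol y-\boldsymbol y_\dagger,\boldsymbol\pi-\boldsymbol\pi_\dagger\rangle
=\epsilon\langle\log\boldsymbol\pi-\log\boldsymbol\pi_\dagger,\boldsymbol\pi-\boldsymbol\pi_\dagger\rangle
\ge\epsilon\|\boldsymbol\pi-\boldsymbol\pi_\dagger\|^2 .
$$

Subtract this from the inequality in Definition 1. ∎

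### C. Proof of Theorem 1

**Part 1.** The soft-max $\boldsymbol\sigma$ is the gradient of $\Phi(\boldsymbol y)=\epsilon\sum_{i,s}\log\sum_a e^{y^i(s,a)/\epsilon}$. Since $\boldsymbol y_t$ is bounded, there is a constant $C$ such that, for all $T>0$ and $\boldsymbol p\in\boldsymbol\Pi$,

$$
\int_0^T\langle\dot{\boldsymbol y}_t,\boldsymbol p-\boldsymbol\pi_t\rangle\,dt
=\Big[\langle\boldsymbol y_t,\boldsymbol p\rangle-\Phi(\boldsymbol y_t)\Big]_{t=0}^{t=T}\le C. \tag{2}
$$

Put $c=\eta(\epsilon-\mu)>0$. Lemma 2, applied to $\boldsymbol y_t$ and $\boldsymbol y_\tau$, reads

$$
c\|\boldsymbol\pi_t-\boldsymbol\pi_\tau\|^2\le
\langle\dot{\boldsymbol y}_t,\boldsymbol\pi_\tau-\boldsymbol\pi_t\rangle+
\langle\dot{\boldsymbol y}_\tau,\boldsymbol\pi_t-\boldsymbol\pi_\tau\rangle .
$$

Integrate over $[0,T]^2$, applying (2) in the variable $t$ to the first term and in the variable $\tau$ to the second:

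$$
c\int_0^T\!\!\int_0^T\|\boldsymbol\pi_t-\boldsymbol\pi_\tau\|^2\,dt\,d\tau\le2CT .
$$

Thus some $\boldsymbol\pi_\tau$ belongs to the compact set

$$
K_T=\Big\{\boldsymbol p\in\boldsymbol\Pi:\ \int_0^T\|\boldsymbol\pi_t-\boldsymbol p\|^2dt\le 2C/c\Big\}.
$$

These nonempty sets shrink as $T$ grows, so they have a common point $\bar{\boldsymbol\pi}$. It satisfies

$$
\int_0^\infty\|\boldsymbol\pi_t-\bar{\boldsymbol\pi}\|^2dt<\infty. \tag{3}
$$

Set $\bar{\boldsymbol y}=\boldsymbol w(\bar{\boldsymbol\pi})$. Convexity of $\|\cdot\|^2$, applied to the average (1), gives

$$
\|\boldsymbol y_t-\bar{\boldsymbol y}\|^2\le e^{-\eta t}\|\boldsymbol y_0-\bar{\boldsymbol y}\|^2
+\eta L^2\int_0^te^{-\eta(t-\tau)}\|\boldsymbol\pi_\tau-\bar{\boldsymbol\pi}\|^2d\tau .
$$

The last integral tends to zero. Its part over $[0,t/2]$ is at most $e^{-\eta t/2}$ times the integral in (3), and the rest is at most a tail of that integral.

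Hence $\boldsymbol y_t\to\bar{\boldsymbol y}$ and $\boldsymbol\pi_t\to\boldsymbol\sigma(\bar{\boldsymbol y})$. By (3), the latter limit must be $\bar{\boldsymbol\pi}$, so $\bar{\boldsymbol y}=\boldsymbol w(\boldsymbol\sigma(\bar{\boldsymbol y}))$.

By Lemma 2, any two fixed points have the same image under $\boldsymbol\sigma$. Applying $\boldsymbol w$ shows that they are equal.

**Part 2.** It remains to show that $\bar{\boldsymbol\pi}$ is a Nash distribution. Let $\bar{\boldsymbol\pi}+\boldsymbol d$ be any deviation by player $i$, and put $\boldsymbol p_\theta=\bar{\boldsymbol\pi}+\theta\boldsymbol d$. For $0<\theta<1$, this profile has positive entries and equals $\boldsymbol\sigma(\epsilon\log\boldsymbol p_\theta)$. Since the rows of $\boldsymbol d$ sum to zero, the derivative of $h^i(p^i_\theta)$ is $\langle\epsilon\log\boldsymbol p_\theta,\boldsymbol d\rangle$. Lemma 1, the identity $\boldsymbol f(\bar{\boldsymbol y})=0$ and Lemma 2 give, in turn,

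$$
\theta\,\frac{d}{d\theta}U^i(\boldsymbol p_\theta)
=\langle\boldsymbol w(\boldsymbol p_\theta)-\epsilon\log\boldsymbol p_\theta,\ \theta\boldsymbol d\rangle
=\langle\boldsymbol f(\epsilon\log\boldsymbol p_\theta)-\boldsymbol f(\bar{\boldsymbol y}),\ \boldsymbol p_\theta-\bar{\boldsymbol\pi}\rangle\le0 .
$$

As $U^i$ is continuous on $\boldsymbol\Pi$, it follows that $U^i(\bar{\boldsymbol\pi}+\boldsymbol d)\le U^i(\bar{\boldsymbol\pi})$. ∎

### D. Other regularizers

Nothing above depends on this appendix.

**Proposition 1.** *Theorem 1 remains true if $h(\boldsymbol\pi)=\sum_ih^i(\pi^i)$ is any continuous function that is $\epsilon$-strongly convex on $\boldsymbol\Pi$ with respect to $\|\cdot\|$, and $\boldsymbol\sigma(\boldsymbol y)$ is the maximizer of $\langle\boldsymbol y,\boldsymbol\pi\rangle-h(\boldsymbol\pi)$ over $\boldsymbol\Pi$.*

*Proof.* Let $\Phi(\boldsymbol y)$ be the maximum value. For a continuous strongly convex $h$ on a compact convex set, $\Phi$ is differentiable and $\nabla\Phi=\boldsymbol\sigma$ is Lipschitz (Nesterov 2005, Theorem 1). Strong convexity at the maximizer gives, for all $\boldsymbol p\in\boldsymbol\Pi$,

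$$
h(\boldsymbol p)-h(\boldsymbol\sigma(\boldsymbol y))\ge\langle\boldsymbol y,\boldsymbol p-\boldsymbol\sigma(\boldsymbol y)\rangle+\tfrac\epsilon2\|\boldsymbol p-\boldsymbol\sigma(\boldsymbol y)\|^2. \tag{4}
$$

Adding two instances of (4) yields

$$
\langle\boldsymbol y-\boldsymbol y_\dagger,\boldsymbol\sigma(\boldsymbol y)-\boldsymbol\sigma(\boldsymbol y_\dagger)\rangle\ge\epsilon\|\boldsymbol\sigma(\boldsymbol y)-\boldsymbol\sigma(\boldsymbol y_\dagger)\|^2 .
$$

So Lemma 2 holds, and Part 1 of Appendix C applies with this $\Phi$.

For a deviation $\boldsymbol d$ by player $i$, Lemma 1 and Definition 1 give

$$
u^i(\bar{\boldsymbol\pi}+\boldsymbol d)-u^i(\bar{\boldsymbol\pi})
=\int_0^1\langle\boldsymbol w(\bar{\boldsymbol\pi}+\theta\boldsymbol d),\boldsymbol d\rangle\,d\theta
\le\langle\bar{\boldsymbol y},\boldsymbol d\rangle+\tfrac\mu2\|\boldsymbol d\|^2 .
$$

Subtracting (4) with $\boldsymbol y=\bar{\boldsymbol y}$ and $\boldsymbol p=\bar{\boldsymbol\pi}+\boldsymbol d$ gives $U^i(\bar{\boldsymbol\pi}+\boldsymbol d)-U^i(\bar{\boldsymbol\pi})\le-\tfrac{\epsilon-\mu}{2}\|\boldsymbol d\|^2\le0$. ∎
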